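\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Inference of Markov jump processes with independent random rates: \\ maximum likelihood is optimal as soon as reconstruction is possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inference of a finite Markov jump process from one trajectory of length $T$ is studied on known strongly connected graphs of arbitrary size. The error is the largest error on the logarithms of the rates and of the steady-state probabilities. Let $\Gamma$ be the expected maximum norm of the Gaussian field defined by the quadratic part of the Level 2.5 rate function. For disordered samples whose log-rates are independent, with log-densities of uniformly bounded curvature, we prove that a consistent estimator exists if and only if $\Gamma^2/T\to0$ in probability. In that case the error of maximum likelihood is, to leading order, this Gaussian field divided by $\sqrt T$. At the scale $\Gamma/\sqrt T$ no estimator is asymptotically better, even by a constant factor and even if it knows the law of the disorder. These statements follow from finite-time inequalities with universal constants, which assume neither detailed balance nor any bound on the mixing time. A local minimax bound around any given model is also proved, under a stronger condition on $T$, and two models on disordered rings are described.
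\end{abstract}

\maketitle

\section{Introduction}

Estimating a Markov model from an observed trajectory is a classical problem of statistics \cite{billingsley}. In disordered media it becomes the problem of reconstructing the quenched variables of one sample \cite{cocco}. Monthus \cite{monthus} used the large deviations at Level 2.5 \cite{level25} to describe the fluctuations of the inferred model, and stressed that the inferred parameters are coupled through their common steady state. That description concerns a fixed model in the limit $T\to\infty$. So does the theory of H\'ajek and Le Cam \cite{hajek}, which explains why maximum likelihood is optimal.

A disordered sample, however, has as many parameters as it has edges, and its time scales grow with its size. Three questions then arise. How long should the trajectory be for a reconstruction to exist? Does the Level 2.5 describe the errors already at that time? Can a better method, which might use the law of the disorder, beat maximum likelihood? The present paper answers them for jump processes on arbitrary finite strongly connected graphs, with independent smooth disorder and with errors measured in the maximum norm. A single number $\Gamma$, read off from the Level 2.5 rate function, gives both the threshold and the optimal error.

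Previous finite-time bounds for transition matrices involve spectral gaps \cite{wolfer,huang} or cover times \cite{chan}, or avoid mixing assumptions by changing the loss \cite{agnostic}. They hold up to constant or logarithmic factors. Gaussian approximations for high-dimensional maxima \cite{cck} have been extended to Markov chains through regeneration \cite{choi}. Under detailed balance, the Ray--Knight theorem \cite{rayknight} relates the empirical density to the Gaussian free field, whose maximum governs cover and blanket times \cite{dlp}. Without detailed balance, a Gaussian field appears in the central limit theorem for local times \cite{ek}. Concerning optimality, Gaussian approximations of the posterior in total variation require a sample size that is a higher power of the number of parameters \cite{ghosal}. Weaker norms \cite{castillo} and Gaussian widths \cite{koltchinskii} have been used to go further for independent data and for Gaussian shift models. To our knowledge, optimality with the exact constant, uniformly in the graph and including a non-equilibrium steady state, has not been obtained before.

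The main difficulty is that the steady state is a nonlinear and nonlocal function of all the rates. Uniformly small changes of the rates can change it by a factor exponential in the size of the system. We show that this function is nevertheless almost affine under the posterior. The proof combines a bound on its second derivative with the rotation argument of Maurey and Pisier \cite{pisier}, in the spirit of second-order Poincar\'e inequalities \cite{chatterjee}. The analysis of maximum likelihood uses Kurtz's time-change representation \cite{kurtz} and dyadic quantile couplings reminiscent of \cite{kmt}.

Section \ref{sec_results} states the results, and section \ref{sec_response} describes the response of the steady state. Section \ref{sec_gauss} is devoted to maximum likelihood. The affine approximation is proved in section \ref{sec_affine} and applied to arbitrary estimators in section \ref{sec_lower}. Sections \ref{sec_local} and \ref{sec_rings} contain the applications to the neighborhood of a given model and to disordered rings, and section \ref{sec_conclusion} concludes. Appendix \ref{app_gauss} lists the standard inequalities (G1)--(G5) used in the text, and Appendix \ref{app_poisson} proves two technical estimates.

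\section{Inference of a Markov jump process at finite time}
\label{sec_results}

\subsection{Notations}

Let $(V,E)$ be a known finite strongly connected directed graph without loops, with $|V|\ge2$. The edge $e$ goes from $e^-$ to $e^+$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm. When a function $u$ of the sites is combined with functions of the edges, it stands for $e\mapsto u_{e^-}$. We write $\nabla_eu=u_{e^+}-u_{e^-}$. The letters $\xi,\zeta$, with or without primes, denote independent standard Gaussian vectors of $\R^E$. The positive constants $c,C$, and those implied by $O(\cdot)$, are \emph{universal} and may change from line to line.

(i) A model is given by the rates $w_e=e^{\theta_e}$ with $\theta\in\R^E$. Its steady state is $P_x$ and its steady flows are $Q_e=w_eP_{e^-}$. The vector to be inferred is
\begin{equation}
M=M(\theta)=\big((\theta_e)_{e\in E},\ (\ln P_x)_{x\in V}\big).
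\end{equation}

(ii) The data are one trajectory $X(0\le t\le T)$, started at a fixed site. If $N_e$ is the number of jumps along $e$ and $\rho_x$ is the fraction of time spent at $x$, the likelihood is
\begin{equation}
\prod_e\exp\big(N_e\theta_e-T\rho_{e^-}e^{\theta_e}\big).
\label{likelihood}
\end{equation}

(iii) As in \cite{monthus}, the inferred model consists of the maximum-likelihood rates and of the empirical density,
\begin{equation}
\hat M=\big((\hat\theta_e)_e,(\ln\rho_x)_x\big),\qquad \hat\theta_e=\ln\frac{N_e}{T\rho_{e^-}}.
\end{equation}
It is given an arbitrary value if some $N_e$ vanishes.

(iv) An \emph{estimator} $\tilde M$ is any measurable function of the data with values in $\R^{E\cup V}$.

\subsection{Gaussian field associated with the Level 2.5}

The rate function of \cite{monthus} for inferring the rates $\hat w$ with their steady state $\hat P$ is
\begin{equation}
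{\cal I}=\sum_e\hat P_{e^-}\Big[\hat w_e\ln\frac{\hat w_e}{w_e}-\hat w_e+w_e\Big].
\end{equation}
For $\hat w=we^a$, its quadratic part is $\frac12\sum_eQ_ea_e^2$. With $DM$ the differential of $M$, this defines the Gaussian field $\Xi$, its width $\Gamma$ and the resolution $\epsilon_T$:
\begin{equation}
\Xi=DM(\theta)\big[\xi/\sqrt Q\big],\qquad \Gamma(\theta)=\E\|\Xi\|,\qquad \epsilon_T(\theta)=\frac{\Gamma(\theta)}{\sqrt T}.
\end{equation}

Estimators are compared through \emph{gain functions}. These are the even functions $g:\R^{E\cup V}\to[0,1]$ that are 1-Lipschitz for $\|\cdot\|$ and have convex superlevel sets. An example is $g(z)=\min(s,(b-\|z\|)_+)$ with $0<s\le1$. The Gaussian prediction for the gain, at fixed $\theta$, is
\begin{equation}
\bar g(\theta)=\E\,g(\Xi/\Gamma).
\end{equation}

\subsection{Main results}

The first result holds for every model.

\begin{theorem}
\label{th_gauss}
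Assume $\epsilon=\epsilon_T(\theta)\le c$. The trajectory and $\Xi$ can be coupled so that for each $1\le y\le1/\epsilon$, with probability at least $1-e^{-y}$,
\begin{equation}
\|\hat M-M\|\le C\sqrt y\,\epsilon,\qquad
\Big\|\hat M-M-\frac{\Xi}{\sqrt T}\Big\|\le Cy\,\epsilon^2\ln\frac1\epsilon .
\label{coupling}
\end{equation}
In particular, $|\E\,g((\hat M-M)/\epsilon)-\bar g(\theta)|\le C\epsilon\ln(1/\epsilon)$ for every gain function $g$.
\end{theorem}

In the next two theorems $\theta$ is a disordered sample, and expectations are taken over both the sample and the trajectory.

\begin{theorem}
\label{th_lower}
Let the $\theta_e$ be independent with positive $C^2$ densities $p_e$. Let $0<\epsilon\le c$ and $\epsilon\ln(1/\epsilon)\le\eta\le c$. Let ${\cal G}$ be a Borel set of samples such that every $\theta\in{\cal G}$ satisfies $\epsilon_T(\theta)\le\epsilon$ and
\begin{equation}
|(\ln p_e)''(s)|\le\eta\,TQ_e(\theta)\qquad\text{for all }e\text{ and all }|s-\theta_e|\le1 .
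\label{flat}
\end{equation}
Let ${\cal G}^+$ be the set of $\theta'$ such that $\frac12<\Gamma(\theta')/\Gamma(\theta)<2$ for some $\theta\in{\cal G}$. Then every estimator and every gain function satisfy
\begin{equation}
\E\Big[1_{\cal G}\ g\Big(\frac{\tilde M-M}{\epsilon_T}\Big)\Big]\le\E\big[1_{{\cal G}^+}\,(\bar g+C\eta)\big].
\label{lower}
\end{equation}
\end{theorem}

Together they give our main conclusion.

\begin{theorem}
\label{th_main}
Consider any sequence of graphs, of times $T$ and of disorder laws, where the $\theta_e$ are independent with positive $C^2$ densities and $|(\ln p_e)''|\le B$ for a fixed $B$. The following statements are equivalent:

(a) some estimator satisfies $\|\tilde M-M\|\to0$ in probability;

(b) $\|\hat M-M\|\to0$ in probability;

(c) $\Gamma^2/T\to0$ in probability.

When they hold, one has, uniformly over estimators and gain functions,
\begin{equation}
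\E\,g\Big(\frac{\tilde M-M}{\epsilon_T}\Big)\le\E\,\bar g+o(1),\qquad
\E\,g\Big(\frac{\hat M-M}{\epsilon_T}\Big)=\E\,\bar g+o(1).
\label{efficient}
\end{equation}
\end{theorem}

The assumption allows log-normal rates, as well as log-logistic rates with power-law tails of any exponent. The sample-dependent number $\Gamma$ is not required to concentrate.

For the last result, let $\phi^{eq}$ be the Gaussian field on the hyperplane $\sum_xP_x\phi_x=0$ with density proportional to $\exp(-\frac18\sum_eQ_e(\nabla_e\phi)^2)$, and set
\begin{equation}
\Gamma_{eq}=\E\|\phi^{eq}\|+\E\|\xi/\sqrt Q\|.
\end{equation}
We will see that $\Gamma\le\Gamma_{eq}$, and that $\Gamma_{eq}\le2\Gamma$ under detailed balance.

\begin{theorem}
\label{th_local}
Let $\theta^0$ be any model and $0<\Delta\le1$, and assume $\delta=\big(\Gamma_{eq}(\theta^0)/(\Delta\sqrt T)\big)^{2/3}\le c$. Every model in the ball $\|M(\theta)-M(\theta^0)\|\le\Delta$ satisfies $\epsilon_T(\theta)\le6\delta^{3/2}$, so that Theorem \ref{th_gauss} applies to it. For every estimator and every gain function, this ball contains a model $\theta$ under which
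\begin{equation}
\E\,g\Big(\frac{\tilde M-M}{\epsilon_T}\Big)\le\bar g(\theta)+C\delta .
\end{equation}
\end{theorem}

\section{Response of the steady state in terms of the hitting times}
\label{sec_response}

\subsection{First and second derivatives}

Let $H(y,x)$ be the mean time needed to hit $x$ from $y$, with $H(x,x)=0$. For $a\in\R^E$, define
\begin{equation}
h^x_e=H(e^-,x)-H(e^+,x),\qquad \phi_x[a]=\sum_eQ_eh^x_ea_e .
\end{equation}
The backward equation for the hitting times reads
\begin{equation}
\sum_{e:\,e^-=y}Q_eh^x_e=P_y-\delta_{x,y}.
\label{backward}
\end{equation}
The case $y=x$ follows from the others, because $Q$ is divergence-free and hence $\sum_eQ_eh_e^x=0$. Thus for all $u\in\R^V$ and $a\in\R^E$,
\begin{equation}
\sum_eQ_e(u_{e^-}+a_e)h^x_e=\phi_x[a]-u_x+\sum_yP_yu_y .
\label{balance}
\end{equation}

Let $Pu$ be the steady state of the model $\theta+a$. Its flows $Que^a$ are divergence-free, so Eq. \ref{balance} gives $u=1+\phi[u(e^a-1)]$. Differentiating twice at $a=0$ yields
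\begin{equation}
DM[a]=(a,\phi[a]),\qquad
D^2M[a,b]=\Big(0,\ \phi\big[a(b+\phi[b])\big]+\phi\big[b\,\phi[a]\big]-\phi[a]\phi[b]\Big).
\label{derivatives}
\end{equation}
We will use the norm $\|a\|_\theta=\|DM(\theta)[a]\|=\max(\|a\|,\|\phi[a]\|)$, for which $\Gamma=\E\|\xi/\sqrt Q\|_\theta$.

\subsection{Bounds on the width}

The edge coordinates of $\Xi$ have variances $1/Q_e$. For the site coordinates, take $f=H(\cdot,x)-H(\cdot,y)$. Since $Q$ is divergence-free, Eq. \ref{backward} gives
\begin{equation}
\E(\Xi_x-\Xi_y)^2=\sum_eQ_e(\nabla_ef)^2=-2\sum_eQ_ef(e^-)\nabla_ef=2\big[H(x,y)+H(y,x)\big].
\end{equation}
Let $\kappa$ be the largest commute time $H(x,y)+H(y,x)$. Since $\sum_xP_x\Xi_x=0$, each $\Xi_x$ has variance at most $2\kappa$. The elementary bounds on a Gaussian maximum then give
\begin{equation}
\frac1\pi\max\Big(\kappa,\frac2{\min_eQ_e}\Big)\le\Gamma^2\le2\ln(4|E|)\,\max\Big(2\kappa,\frac1{\min_eQ_e}\Big).
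\label{gammabounds}
\end{equation}

\section{Gaussian law of the inferred model: proof of Theorem \ref{th_gauss}}
\label{sec_gauss}

In this section $\theta$ is fixed. For $p\ge1$ we write $\|Z\|_p=(\E|Z|^p)^{1/p}$ and $\Lambda=p\Gamma^2$.

\subsection{Construction of the trajectory from independent Poisson processes}

Let $\Pi_e$ be independent Poisson processes of rates $Q_e$. While the particle is at $x$, let its local time $\ell_x$ grow at speed $1/P_x$, and let it jump along an outgoing edge $e$ when $\Pi_e(\ell_x)$ jumps. This constructs the trajectory. At time $T$ one has $\ell_x=T\rho_x/P_x$ and $N_e=\Pi_e(\ell_{e^-})$.

For $\lambda\in[0,\infty)^V$, define the noise $Y(\lambda)\in\R^E$ and the residual $R(\lambda)\in\R^V$ by
\begin{equation}
Y_e(\lambda)=\frac{\Pi_e(\lambda_{e^-})}{Q_e}-\lambda_{e^-},\qquad R(\lambda)=T+\phi[Y(\lambda)]-\lambda .
\end{equation}
Eq. \ref{balance} gives $R_x(\ell)=\sum_eN_eh_e^x=H(X(0),x)-H(X(T),x)$. By Eq. \ref{gammabounds},
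\begin{equation}
\|R(\ell)\|\le\pi\Gamma^2 .
\label{trueresidual}
\end{equation}

For deterministic $\lambda$, the quantile coupling of Appendix \ref{app_poisson} provides a standard Gaussian vector $\xi$ such that
\begin{equation}
\Big\|\ \big\|Y(\lambda)-\sqrt\lambda\,\xi/\sqrt Q\big\|_\theta\Big\|_p\le C\Lambda .
\label{poissongauss}
\end{equation}
With (G1) and (G2), this implies for $\|\lambda\|\le s$ that
\begin{equation}
\big\|\,\|Y(\lambda)\|_\theta\big\|_p\le C(\sqrt{s\Lambda}+\Lambda),\qquad
\Prob\big(\|Y(\lambda)\|_\theta>s/20\big)\le Ce^{-cs/\Gamma^2}.
\label{poissonbound}
\end{equation}
The second bound follows from the first by Markov's inequality, with $p$ a small multiple of $s/\Gamma^2$. It is trivial if this $p$ is below $1$.

\subsection{Stability with respect to the residual}

Let ${\cal F}_z$ be generated by the $\Pi_e(s)$ with $s\le z_{e^-}$. A random point $\lambda\in[0,\infty)^V$ is a \emph{stopping point} if $\{\lambda\le z\}\in{\cal F}_z$ for all $z$. Its past ${\cal F}_\lambda$ consists of the events $A$ such that $A\cap\{\lambda\le z\}\in{\cal F}_z$ for all $z$. The increments of the $\Pi_e$ after $\lambda_{e^-}$ are again independent Poisson processes, independent of ${\cal F}_\lambda$. Indeed this is immediate when $\lambda$ takes values on a grid, and it follows in general by rounding upwards and using right-continuity.

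The coordinatewise maximum of two stopping points is a stopping point. So is $\lambda+\lambda'$, if $\lambda'\ge0$ is ${\cal F}_\lambda$-measurable. Finally $\ell$ is a stopping point, because the construction uses only ${\cal F}_z$ until some $\ell_x$ exceeds $z_x$.

\begin{lemma}
\label{lem_stability}
Every stopping point $\lambda$ satisfies
$\big\|\,\|Y(\ell)-Y(\lambda)\|_\theta\big\|_p\le\big\|\,\|R(\lambda)\|\,\big\|_p+C\Lambda$.
\end{lemma}

\emph{Proof.} For stopping points $\lambda\le\mu$ and a number $s>0$, write
\begin{equation}
Y(\mu)-Y(\lambda)=[Y(\lambda+s)-Y(\lambda)]-[Y(\lambda+s)-Y(\mu)].
\end{equation}
Eq. \ref{poissonbound} applies to the first bracket. On the event $\{\mu\le\lambda+s\}\in{\cal F}_\mu$, it also applies to the second bracket, conditionally on ${\cal F}_\mu$. We use this for the pairs $(\lambda,\lambda\vee\ell)$ and $(\ell,\lambda\vee\ell)$. With $Z=\|Y(\ell)-Y(\lambda)\|_\theta$, the result is
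\begin{equation}
\Prob\big(Z>s/5,\ \|\ell-\lambda\|\le s\big)\le Ce^{-cs/\Gamma^2}.
\end{equation}
Now $\ell-\lambda=\phi[Y(\ell)-Y(\lambda)]+R(\lambda)-R(\ell)$. Hence $\|\ell-\lambda\|\le Z+A$, where $A=\|R(\lambda)\|+\pi\Gamma^2$. Taking $s=4z$ gives
\begin{equation}
\Prob(Z>A,\ z<Z\le2z)\le Ce^{-cz/\Gamma^2}.
\end{equation}
Summing over $z=2^k\Gamma^2$ with $k\ge0$ gives $\E[Z^p1_{Z>A}]\le(C\Lambda)^p$, which proves the lemma. $\square$

\subsection{Construction of a stopping point whose noise is almost Gaussian}

We look for a stopping point with a small residual, by removing half of the residual at each step. Let $T_j=2^{-j}T$ and $n=\lceil\log_2(T/\Gamma^2)\rceil$, so that $T_n\le\Gamma^2$ and $n\le C\ln(1/\epsilon)$. Define
\begin{equation}
\lambda^0=0,\qquad R^j=R(\lambda^j),\qquad\lambda^{j+1}=\lambda^j+\tfrac12R^j_+,\qquad y^j=Y(\lambda^{j+1})-Y(\lambda^j),
\end{equation}
where $R_\pm$ are the positive and negative parts. The $\lambda^j$ are stopping points, and
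\begin{equation}
R^{j+1}=\tfrac12R^j_+-R^j_-+\phi[y^j].
\label{recursion}
\end{equation}

\emph{Positive parts.} Let $d_j=\|R^j_+-T_j\|$ and $Z_j=\|y^j\|_\theta$, so that $d_0=0$. Whatever the sign of $R^j_x$, Eq. \ref{recursion} gives $|R^{j+1}_+-\frac12R^j_+|\le Z_j$ at the site $x$. Hence $d_{j+1}\le d_j/2+Z_j$. Conditionally on ${\cal F}_{\lambda^j}$, Eq. \ref{poissonbound} applies to $y^j$ with $s=T_j+d_j$, so
\begin{equation}
\|Z_j\|_p\le C\big\|\sqrt{\Lambda(T_j+d_j)}\big\|_p+C\Lambda\le\tfrac18\|d_j\|_p+C(\sqrt{\Lambda T_j}+\Lambda).
\end{equation}
Since $\frac12+\frac18<\frac1{\sqrt2}$, induction shows that $S_j=d_j+Z_j$ satisfies $\|S_j\|_p\le C(\sqrt{\Lambda T_j}+\Lambda)$ for all $p\ge1$. Consequently
\begin{equation}
U_j=\min(S_j,S_j^2/T_j)\qquad\text{satisfies}\qquad\|U_j\|_p\le C\Lambda .
\end{equation}
Here one uses the first term of the minimum if $T_j\le\Lambda$, and the second term with the exponent $2p$ otherwise.

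\emph{Negative parts.} Eq. \ref{recursion} also gives
\begin{equation}
\|R^{j+1}_-\|\le\|R^j_-\|+(S_j-T_j/2)_+\le\|R^j_-\|+U_j .
\end{equation}
Thus $\|R^n\|\le T_n+d_n+\sum_{j<n}U_j$ has $L^p$ norm at most $Cn\Lambda$. By Lemma \ref{lem_stability}, the same holds for $\|Y(\ell)-Y(\lambda^n)\|_\theta$.

\emph{Gaussian approximation.} Apply the quantile coupling to each $y^j$, conditionally on the past. This produces independent standard Gaussian vectors $\xi^j$, each independent of ${\cal F}_{\lambda^j}$. One has
\begin{equation}
\Big\|\sqrt{R^j_+/2}-\sqrt{T_{j+1}}\Big\|^2\le\min(d_j,d_j^2/T_j)\le U_j .
\end{equation}
So Eq. \ref{poissongauss}, (G1) and (G2), used conditionally, bound the $L^p$ norm of $\|y^j-\sqrt{T_{j+1}}\,\xi^j/\sqrt Q\|_\theta$ by $C\Lambda$. With one more independent Gaussian vector $\xi^n$, the vector
\begin{equation}
\xi=T^{-1/2}\Big(\sum_{j<n}\sqrt{T_{j+1}}\,\xi^j+\sqrt{T_n}\,\xi^n\Big)
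\end{equation}
is standard Gaussian. The extra term contributes at most $C\Lambda$, because $T_n\le\Gamma^2$. Adding the errors gives
\begin{equation}
\Big\|\ \big\|Y(\ell)-\sqrt T\,\xi/\sqrt Q\big\|_\theta\Big\|_p\le Cp\,\Gamma^2\ln(1/\epsilon).
\label{noisecoupling}
\end{equation}

\subsection{Translation for the inferred model}

Define $\Xi$ from this $\xi$. One has
\begin{equation}
\frac{\rho_x}{P_x}=\frac{\ell_x}T=1+\frac{\phi_x[Y(\ell)]-R_x(\ell)}T,\qquad e^{\hat\theta_e-\theta_e}=1+\frac{Y_e(\ell)}{\ell_{e^-}}.
\label{translation}
\end{equation}
By Markov's inequality with $p=y+1$, with probability at least $1-e^{-y}$ we have $\|\Xi\|\le C\sqrt y\,\Gamma$, and the inner norm of Eq. \ref{noisecoupling} is at most $Cy\Gamma^2\ln(1/\epsilon)$. For $y\le1/\epsilon$, this implies $\|Y(\ell)\|_\theta/T\le C\sqrt y\,\epsilon\le C\sqrt\epsilon$. In particular all $N_e$ are positive. Expanding the logarithms of Eq. \ref{translation} to first order and using Eq. \ref{trueresidual} produces an error $O(y\epsilon^2)$. This proves Eq. \ref{coupling}. The statement on gains follows by integrating the tail. $\square$

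\section{Affine approximation of the steady state under independent perturbations}
\label{sec_affine}

For a linear map $A:\R^E\to\R^{E\cup V}$, we use the norm $|A|=\E\|A\zeta\|$. Fix $\sigma\in(0,\infty)^E$, $0\le\eta\le\frac12$, and $C^1$ functions $\Psi_e:\R\to\R$ with $|\Psi'_e/\sigma_e-1|\le\eta$. Parametrize the models by $\theta_e=\Psi_e(\xi_e)$, and define
\begin{equation}
F(\xi)=M(\Psi(\xi)),\qquad J(\xi)\zeta=DM(\Psi(\xi))[\sigma\zeta],\qquad m=\E\frac1{|J(\xi)|}.
\end{equation}

\begin{lemma}
\label{lem_affine}
(a) The function $1/|J|$ is 11-Lipschitz for the Euclidean distance, and $\|DF(\xi)v\|\le2|J(\xi)|$ for every Euclidean unit vector $v$.

(b) One has
\begin{equation}
\E\min\Big(1,\ m\big\|F(\xi)-F(\xi')-J(\xi'')(\xi-\xi')\big\|\Big)\le C\Big(\eta+\frac1m\Big).
\label{affine}
\end{equation}
\end{lemma}

Note that the value and the slope of the affine function are taken at random points. A Taylor expansion at the center would contain diagonal terms summed over all the edges, while Eq. \ref{affine} only needs the second derivative in two independent directions.

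\emph{Proof of (a).} Fix $\xi$, and put $a=\sigma\zeta$ and $b=\Psi'(\xi)\zeta'$ in Eq. \ref{derivatives}. Then $\E\|a\|_\theta=|J|$, and $\E\|b\|_\theta\le2|J|$ by (G1). Conditionally on $b$, (G1) bounds the expectation of $\|\phi[a(b+\phi[b])]\|$ by $2\|b\|_\theta|J|$. Conditionally on $a$, it bounds the expectation of $\|\phi[b\,\phi[a]]\|$ by $2\|a\|_\theta|J|$. The last term is at most $\|a\|_\theta\|b\|_\theta$. Altogether,
\begin{equation}
\E_{\zeta'}\big|DJ(\xi)[\zeta']\big|=\E\|D^2M[a,b]\|\le8|J(\xi)|^2 .
\label{selfbound}
\end{equation}
For any linear map $A$ into a normed space and any unit vector $v$, conditioning on $\zeta\cdot v$ and using Jensen's inequality gives $\|Av\|\le\sqrt{\pi/2}\,\E\|A\zeta\|$. Hence $|DJ[v]|\le11|J|^2$, which proves the Lipschitz property. The bound on $DF$ follows in the same way from $|DF|\le\frac32|J|$.

\emph{Proof of (b).} Consider the arc $\xi_s=\xi\cos s+\xi'\sin s$ for $0\le s\le\pi/2$. For each $s$, the point $\xi_s$ and its velocity are independent standard Gaussian vectors. So for any Borel set ${\cal U}$ and any locally Lipschitz map $G$ into a finite-dimensional normed space,
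\begin{equation}
\E\Big[1_{\{\text{arc}\subset{\cal U}\}}\sup_s\|G(\xi_s)-G(\xi)\|\Big]\le\frac\pi2\,\E\big[1_{\cal U}(\xi)\,\|DG(\xi)\zeta\|\big].
\label{arc}
\end{equation}
We apply this three times.

First take $G=1/|J|$ on the whole space. By (a) and (G2), $\E\sup_s|G(\xi_s)-m|\le C$. Therefore the arc leaves the set ${\cal U}=\{|J|\le2/m\}$ with probability at most $C/m$.

Next take $G=J$ with this set ${\cal U}$. Eq. \ref{selfbound} gives
\begin{equation}
\E\min\big(1,m|J(\xi)-J(\xi')|\big)\le\frac Cm+m\cdot\frac\pi2\cdot\frac{32}{m^2}\le\frac Cm .
\label{slope}
\end{equation}

Finally, condition on $\xi''\in{\cal U}$ and take $G(\xi)=F(\xi)-J(\xi'')\xi$. By (G1), $|DF-J|\le\eta|J|$. For $\xi\in{\cal U}$ it follows that
\begin{equation}
m|DG(\xi)|\le2\eta+m|J(\xi)-J(\xi'')|\le2\eta+4\min\big(1,m|J(\xi)-J(\xi'')|\big).
\end{equation}
We insert this into Eq. \ref{arc} and use Eq. \ref{slope}. The events where $\xi''\notin{\cal U}$ or the arc leaves ${\cal U}$ contribute at most $C/m$. This proves Eq. \ref{affine}. $\square$

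\section{Bounds for arbitrary estimators: proofs of Theorems \ref{th_lower} and \ref{th_main}}
\label{sec_lower}

\subsection{Local form of the posterior}

Set $t=\ln(1/\epsilon)$ and $r=\epsilon t\le\eta$. By Theorem \ref{th_gauss} with $y=t$, each $\theta\in{\cal G}$ satisfies $\|\hat M-M\|\le r$, with all $N_e>0$, except with probability $\epsilon$. These exceptions contribute at most $\epsilon\,\Prob({\cal G})$ to Eq. \ref{lower}.

Now fix data with all $N_e>0$, so that $\tilde M$ is a constant, and let
\begin{equation}
{\cal E}=\{\theta\in{\cal G}:\|M(\theta)-\hat M\|\le r\}.
\end{equation}
We may assume that ${\cal E}$ is not empty. By Eq. \ref{likelihood}, the posterior is a product of densities proportional to $e^{-W_e}$, with
\begin{equation}
W_e''(s)=N_e\,e^{s-\hat\theta_e}-(\ln p_e)''(s).
\end{equation}
Since $\ln(N_e/T)=\hat\theta_e+\ln\rho_{e^-}$, every model satisfies
\begin{equation}
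\big|\ln\big(TQ_e(\theta)/N_e\big)\big|\le2\|M(\theta)-\hat M\| .
\label{counts}
\end{equation}
Using Eq. \ref{flat} at any point of ${\cal E}$, we obtain $W_e''=N_e(1+O(\eta))$ on the interval $|s-\hat\theta_e|\le4r$.

Extend $W_e$ from this interval to a $C^2$ function on $\R$, with a constant second derivative on each side. Let $\nu$ be the resulting product probability measure. It is proportional to the posterior on the box $\|\theta-\hat\theta\|\le4r$. By (G5), used in both directions, $\nu$ is the law of $\Psi(\xi)$ with
\begin{equation}
|\Psi_e'/\sigma_e-1|\le C\eta,\qquad\sigma_e=N_e^{-1/2}.
\end{equation}
So Lemma \ref{lem_affine} applies. From now on we identify $\xi$ with the model $\Psi(\xi)$.

Let $J^*(\xi)\zeta=DM[\zeta/\sqrt{TQ}]$, evaluated at this model. Then $J^*\zeta$ has the law of $\Xi/\sqrt T$, and $|J^*|=\epsilon_T$. By Eq. \ref{counts} and (G1),
\begin{equation}
|J-J^*|\le Cr|J|\qquad\text{wherever }\|F-\hat M\|\le4r .
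\label{jstar}
\end{equation}

\subsection{Enlargement of the set of compatible models}

Let ${\cal E}^+$ be the open Euclidean $t$-neighborhood of ${\cal E}$ in the variable $\xi$. On ${\cal E}$ we have $|J|\le(1+Cr)\epsilon$. By Lemma \ref{lem_affine}(a), along a segment of length at most $t$ starting in ${\cal E}$, the norm $|J|$ changes by a factor $1+O(r)$. It thus stays below $\frac32\epsilon$, and $F$ changes by at most $3r$. Consequently, on ${\cal E}^+$,
\begin{equation}
|J|\le\tfrac32\epsilon,\qquad\|F-\hat M\|\le4r .
\end{equation}
In particular ${\cal E}^+$ lies in the box. By Eq. \ref{jstar}, $\Gamma$ also changes by a factor $1+O(r)$ along the segment, so ${\cal E}^+\subset{\cal G}^+$. It is therefore enough to prove
\begin{equation}
\int_{\cal E}g\Big(\frac{\tilde M-M}{\epsilon_T}\Big)d\nu\le\int_{{\cal E}^+}(\bar g+C\eta)\,d\nu .
\label{conditional}
\end{equation}
Indeed $\nu$ can then be replaced by the posterior, and ${\cal E}^+$ by ${\cal G}^+$. Averaging over the data gives Eq. \ref{lower}.

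Let $\Phi$ be the standard Gaussian distribution function, and write $\nu({\cal E})=\Phi(a)$. By (G2), $\nu({\cal E}^+)\ge\Phi(a+t)$. If $a<-t/2$, the log-concavity of $\Phi$ gives
\begin{equation}
\frac{\nu({\cal E})}{\nu({\cal E}^+)}\le\frac{\Phi(-t/2)}{\Phi(t/2)}\le e^{-t^2/8}\le\epsilon ,
\end{equation}
and Eq. \ref{conditional} is immediate. There remains the case $a\ge-t/2$, in which $\nu({\cal E}^+)\ge1-\epsilon$.

\subsection{Comparison with the Gaussian prediction}

In this case $m\ge1/(2\epsilon)$. By (G2), $1/|J|$ is within $11t$ of $m$ except with probability $\epsilon$. Outside a set of $\nu$-measure $2\epsilon$, Eq. \ref{jstar} therefore holds together with $m|J|=1+O(r)$. We can then choose $m'=(1-Cr)m$ such that, outside this set,
\begin{equation}
m'\le\frac1{\epsilon_T},\qquad\Big|m'J-\frac{J^*}{|J^*|}\Big|\le Cr .
\label{normalization}
\end{equation}
A gain function is nonincreasing along the rays from the origin. We obtain successively
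\begin{eqnarray}
\int g\Big(\frac{\tilde M-M}{\epsilon_T}\Big)d\nu
&\le&\E\,g\big(m'(F(\xi)-\tilde M)\big)+2\epsilon\nonumber\\
&\le&\E\,g\Big(m'J(\xi'')\xi+m'\big[F(\xi')-J(\xi'')\xi'-\tilde M\big]\Big)+C\eta\nonumber\\
&\le&\E\,g\big(m'J(\xi'')\xi\big)+C\eta\nonumber\\
&\le&\int\bar g\,d\nu+C\eta .
\end{eqnarray}
The second line uses Lemma \ref{lem_affine}(b). The third uses Anderson's inequality (G3), conditionally on $\xi'$ and $\xi''$. The last uses Eq. \ref{normalization}. Since $\nu({\cal E}^+)\ge1-\epsilon$, Eq. \ref{conditional} follows, and Theorem \ref{th_lower} is proved. $\square$

\subsection{Threshold for the reconstruction of a disordered sample}

We now prove Theorem \ref{th_main}. If $\epsilon_T\le\epsilon$, Eq. \ref{gammabounds} gives $TQ_e\ge1/(2\epsilon^2)$. So Eq. \ref{flat} holds with $\eta=\epsilon\ln(1/\epsilon)$, once $\epsilon$ is small enough in terms of $B$.

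Assume (c). For each fixed small $\epsilon$, the set ${\cal G}=\{\epsilon_T\le\epsilon\}$ has probability tending to one. Theorem \ref{th_gauss} gives (b). Theorems \ref{th_gauss} and \ref{th_lower} give Eq. \ref{efficient} up to $C\eta$, and we let $\epsilon\to0$. Clearly (b) implies (a).

Assume (a), and fix a small $\epsilon$. For $k\ge0$, the sets
\begin{equation}
{\cal G}_k=\{\epsilon/2<\epsilon_{4^kT}\le\epsilon\}
\end{equation}
form a partition of $\{\epsilon_T>\epsilon/2\}$. The estimator $\tilde M$ is also an estimator for the trajectory of length $4^kT$. Apply Theorem \ref{th_lower} at that time, with the set ${\cal G}_k$ and the gain $g(z)=\min(s,(2s-\|z\|)_+)$, where $s=\sqrt\eta$. By (G4), $\bar g\le Cs^2$. Hence
\begin{equation}
\Prob\big({\cal G}_k,\ \|\tilde M-M\|\le s\epsilon/2\big)\le Cs\,\Prob({\cal G}_k^+).
\end{equation}
A sample belongs to at most three of the sets ${\cal G}_k^+$. Summing over $k$ gives
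\begin{equation}
\Prob(\epsilon_T>\epsilon/2)\le\Prob\big(\|\tilde M-M\|>s\epsilon/2\big)+Cs .
\end{equation}
Thus $\limsup\Prob(\epsilon_T>\epsilon_1)\le C\sqrt{\epsilon\ln(1/\epsilon)}$ for every $\epsilon_1\ge\epsilon/2$. Letting $\epsilon\to0$ at fixed $\epsilon_1$ proves (c). $\square$

\section{Application to the neighborhood of a given model: proof of Theorem \ref{th_local}}
\label{sec_local}

\subsection{Comparison of the widths}

For $\phi=\phi[a]$, the first-order variation $Q(a+\phi)$ of the flows is divergence-free. Testing it against $\phi$ gives
\begin{equation}
\sum_eQ_ea_e\nabla_e\phi=\frac12\sum_eQ_e(\nabla_e\phi)^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\sqrt Q\,a\mapsto\frac12\sqrt Q\,\nabla\phi[a]$ is a Euclidean contraction. So the covariance of $\phi[\xi/\sqrt Q]$ is dominated by that of $\phi^{eq}$, and (G3) gives $\Gamma\le\Gamma_{eq}$. Under detailed balance, $\nabla\phi[\frac12\nabla v]=\nabla v$ for every $v$. The contraction is then an orthogonal projection, the two fields have the same law, and $\Gamma_{eq}\le2\Gamma$.

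In the ball of Theorem \ref{th_local}, the flows are at least $e^{-2}$ times those of $\theta^0$. Apply (G3) to the seminorm $\max\phi^{eq}-\min\phi^{eq}$, which lies between $\|\phi^{eq}\|$ and $2\|\phi^{eq}\|$. This gives $\Gamma(\theta)\le\Gamma_{eq}(\theta)\le6\Gamma_{eq}(\theta^0)$, which is the first claim.

\subsection{A disorder that remains in the ball}

In this subsection, $P$, $Q$ and $\Gamma_{eq}$ refer to $\theta^0$. Let $\gamma_e$ be independent Gamma variables of shapes $\alpha_e=\delta TQ_e$ and scale $1$, and set
\begin{equation}
a_e=\ln(\gamma_e/\alpha_e),\qquad\theta=\theta^0+a,\qquad v=\ln(P(\theta)/P).
\end{equation}

We use Sabot's time-reversal lemma \cite{sabot}. It states that if the transition probabilities out of the sites are independent Dirichlet vectors with divergence-free weights $\alpha$, then those of the time-reversed chain are independent Dirichlet vectors with the same weights on the reversed edges.

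Here the transition probabilities of the jump chain are $\gamma_e/\gamma_{e^-}$, where $\gamma_x=\sum_{e^-=x}\gamma_e$. They are independent of the sums $\gamma_x$, which are independent Gamma variables of shapes $\sum_{e^-=x}\alpha_e=\sum_{e^+=x}\alpha_e$. The reversed probabilities are $\gamma_e\,e^{-\nabla_ev}/\gamma_{e^+}$. Multiplying them by $\gamma_{e^+}$ gives independent Gamma variables of shapes $\alpha_e$ again. In other words,
\begin{equation}
\check a=a-\nabla v\quad\text{has the same law as }a .
\end{equation}

For $z\in\R^E$, let $Kz$ be the function $f$ with $\sum_xP_xf_x=0$ that minimizes $\sum_eQ_e(z_e-\nabla_ef)^2$. The map $K$ is linear, $K(\xi/\sqrt Q)$ has the law of $\phi^{eq}/2$, and
\begin{equation}
v-\sum_xP_xv_x=K(a-\E a)-K(\check a-\E a).
\end{equation}
Since $\sum_xP_xe^{v_x}=1$, one has $\min v\le0\le\max v$. So $\|v\|$ is at most twice the norm of the left-hand side.

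Chernoff's bound gives $\Prob(|a_e|>s)\le2e^{-\alpha_e\min(s,s^2)/3}$. Thus $a_e$ can be coupled with $\omega_e=1+|\xi_e|$ so that $|a_e|\le C(\omega_e/\sqrt{\alpha_e}+\omega_e^2/\alpha_e)$. This also bounds $\E a_e$. Lemma \ref{lem_independent} of Appendix \ref{app_poisson}, applied to the norm $\max(\|z\|,\|Kz\|)$, then gives
\begin{equation}
\E\|M(\theta)-M(\theta^0)\|\le C\Big(\frac{\Gamma_{eq}}{\sqrt{\delta T}}+\frac{\Gamma_{eq}^2}{\delta T}\Big)\le C\delta\Delta .
\end{equation}
Hence the ball, which we take as ${\cal G}$, has probability at least $1-C\delta$.

For this disorder, $|(\ln p_e)''(s)|=\alpha_e\,e^{s-\theta^0_e}$. So Theorem \ref{th_lower} applies with $\epsilon=6\delta^{3/2}$ and $\eta=C\delta$. It shows that the average of $g((\tilde M-M)/\epsilon_T)-\bar g$ conditioned on ${\cal G}$ is at most $C\delta$. Some model of ${\cal G}$ must satisfy the same bound. $\square$

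\section{Applications to disordered rings of $L$ sites}
\label{sec_rings}

\subsection{Directed trap model}

The particle jumps from $x$ to $x+1$ at rate $1/\tau_x$. With the mean lap time $S=\sum_x\tau_x$, one has $P_x=\tau_x/S$ and $Q_e=1/S$. The Gaussian field is
\begin{equation}
\Xi=\sqrt S\,\Big((\xi_x)_x,\ \big(-\xi_x+\textstyle\sum_yP_y\xi_y\big)_x\Big).
\end{equation}
As $L\to\infty$, uniformly in the sample, $\Gamma^2\sim2S\ln L$ and $\|\Xi\|/\Gamma\to1$ in probability.

For any disorder allowed by Theorem \ref{th_main}, reconstruction is thus possible exactly when the number $T/S$ of laps is much larger than $\ln L$. In that case,
\begin{equation}
\|\hat M-M\|=(1+o(1))\sqrt{\frac{2S\ln L}T}
\end{equation}
in probability. The gain $g(z)=\min(s,(1-s-\|z\|)_+)$ shows that, for any fixed $0<s<\frac12$, every estimator has a vanishing probability of reducing this error by the factor $1-2s$.

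\subsection{Biased random walk}

In the continuous-time model of Derrida \cite{derrida}, the particle jumps from $x$ to $x\pm1$ at rates $w_x^\pm$, with $L\ge3$. Let $s_x=w^-_x/w^+_x$, and assume $\prod_xs_x<1$. The steady current $j$ is then positive, and the flows out of $x$ are
\begin{equation}
Q^+_x=\frac{jZ_x}{1-\prod_ys_y},\qquad Q_x^-=s_xQ_x^+,\qquad Z_x=1+\sum_{k=1}^{L-1}s_{x+1}\cdots s_{x+k}.
\end{equation}
Commutes between two given sites occur at least as often as net turns around the ring, so $\kappa\le1/j$. Eq. \ref{gammabounds} gives
\begin{equation}
\frac{2(1-\prod_ys_y)}{\pi Z_1}\le j\,\Gamma^2\le2\ln(8L)\,\max\Big(2,\max_x\frac1{s_x}\Big).
\end{equation}

Take independent Gaussian log-rates, whose laws depend only on the direction, with $\E\ln s_x<0$. Then $Z_1$ is bounded by a convergent series, and $\max_x1/s_x=e^{O(\sqrt{\ln L})}$ in probability, with a constant depending on the disorder. By Theorem \ref{th_main}, reconstruction by any method requires $jT\to\infty$ in probability. Conversely, maximum likelihood is consistent and optimal as soon as $jT\ge L^b$ with probability tending to one, for some $b>0$.

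\section{Conclusion}
\label{sec_conclusion}

The quadratic part of the Level 2.5 rate function controls the inference of jump processes of any size, in three ways.

(1) For every model, it gives the error of maximum likelihood as soon as $T\gg\Gamma^2$.

(2) For independent disorder of bounded curvature, no method reconstructs the sample before that time.

(3) For such disorder, no method improves on maximum likelihood after that time.

These statements concern errors at the scale $\Gamma/\sqrt T$ of the maximum norm, and they do not resolve coordinates whose fluctuations are much smaller. The independence of the rates matters in (2) and (3), since a model described by a few parameters can be easier to infer. We do not know whether $\Gamma_{eq}$ can be replaced by $\Gamma$ in Theorem \ref{th_local}, nor whether the logarithm in Eq. \ref{coupling} is necessary.

\appendix

\section{Standard inequalities}
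\label{app_gauss}

(G1) \emph{Contraction} \cite{ledoux}. Let the $Z_e$ be independent and symmetric, and let $|b_e|\le1$ be constants. For any norm and any $p\ge1$, one has $\E\|bZ\|^p\le\E\|Z\|^p$.

(G2) \emph{Gaussian isoperimetry and concentration} \cite{ledoux}. If a set has standard Gaussian measure $\Phi(a)$, its Euclidean $t$-neighborhood has measure at least $\Phi(a+t)$. A 1-Lipschitz function satisfies $\Prob(|f(\xi)-\E f|>t)\le2e^{-t^2/2}$. For any norm, a centered Gaussian vector $G$ satisfies $(\E\|G\|^p)^{1/p}\le C\sqrt p\,\E\|G\|$.

(G3) \emph{Anderson's inequality} \cite{anderson}. If $G$ is centered Gaussian and $A$ is convex and symmetric, then $\Prob(G+z\in A)\le\Prob(G\in A)$ for all $z$. Consequently, the expectation of a seminorm of $G$ increases with the covariance.

(G4) \emph{Small balls} \cite{latala}. For any norm, a nonzero centered Gaussian vector satisfies $\Prob(\|G\|\le s\,\E\|G\|)\le Cs$.

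(G5) \emph{Caffarelli's contraction theorem} \cite{caffarelli}. Consider probability densities $e^{-W_1}$ and $e^{-W_2}$ on $\R$, with $W_1''\le b_1$ and $W_2''\ge b_2>0$. The increasing map that sends the first to the second is $\sqrt{b_1/b_2}$-Lipschitz.

\section{Coupling of the Poisson noise with a Gaussian vector}
\label{app_poisson}

\subsection{Norm of a vector with independent coordinates}

\begin{lemma}
\label{lem_independent}
Let $\|\cdot\|_*\ge\|\cdot\|$ be a norm on $\R^E$, and let $\Gamma_*=\E\|\xi/\sqrt Q\|_*$ and $\omega_e=1+|\xi_e|$. Assume that the pairs $(Z_e,\xi_e)$ are independent and that $|Z_e|\le A_1\omega_e/\sqrt{Q_e}+A_2\omega_e^2/Q_e$. Then for all $p\ge1$,
\begin{equation}
\big\|\,\|Z-\E Z\|_*\big\|_p\le C\big(A_1\sqrt p\,\Gamma_*+A_2\,p\,\Gamma_*^2\big).
\end{equation}
\end{lemma}

\emph{Proof.} Let $\varepsilon_e$ be independent random signs, and let $S=\|\varepsilon\omega/\sqrt Q\|_*\ge\|\omega/\sqrt Q\|$. By symmetrization, the left-hand side is at most twice the $L^p$ norm of $\|\varepsilon Z\|_*$. One has $|Z_e|\le(A_1+A_2\|\omega/\sqrt Q\|)\,\omega_e/\sqrt{Q_e}$. Applying (G1) to the signs therefore bounds this $L^p$ norm by $\|A_1S+A_2S^2\|_p$. The vector $\varepsilon|\xi|$ is standard Gaussian, and $\varepsilon$ is $\sqrt{\pi/2}$ times its conditional mean given the signs. By Jensen's inequality and (G2), $\|S\|_p\le C\sqrt p\,\Gamma_*$ for all $p$. $\square$

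\subsection{Quantile coupling}

Let $N$ be a Poisson variable of mean $\mu>0$, with distribution function $F_\mu$. Define the standard Gaussian variable $\xi$ by choosing $\Phi(\xi)$ uniformly in $[F_\mu(N-1),F_\mu(N)]$. We claim that
\begin{equation}
|N-\mu-\sqrt\mu\,\xi|\le1+\xi^2/2 .
\label{tusnady}
\end{equation}

For real $k\ge0$, define the increasing function
\begin{equation}
q(k)={\rm sgn}(k-\mu)\sqrt{2\big(k\ln(k/\mu)-k+\mu\big)} .
\end{equation}
The Poisson limit of the binomial inequalities of \cite{zubkov} states that $F_\mu(k-1)\le\Phi(q(k))\le F_\mu(k)$ for all integers $k\ge1$. Hence $\xi\le q(N+1)$, and $\xi\ge q(N-1)$ if $N\ge2$.

Write $k=\mu(1+u)$ and $q=\sqrt\mu\,z$. One has $u^2/(1+u/3)\le z^2\le u^2$ for $u\ge0$, and $u^2\le z^2\le u^2(1+|u|)$ for $-1\le u\le0$. In both cases $0\le u-z\le z^2/2$, which means
\begin{equation}
0\le k-\mu-\sqrt\mu\,q(k)\le q(k)^2/2 .
\end{equation}
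Taking $k=N+1$ gives $N-\mu-\sqrt\mu\,\xi\ge-1$. If $N\ge2$, taking $k=q^{-1}(\xi)\ge N-1$ gives the upper bound of Eq. \ref{tusnady}. If $N\le1$, that bound follows from $\sqrt\mu\,|\xi|-\mu\le\xi^2/4$. For $\mu=0$, Eq. \ref{tusnady} holds with any independent $\xi$.

Apply this coupling independently to each $\Pi_e(\lambda_{e^-})$. The vector $Z=Y(\lambda)-\sqrt\lambda\,\xi/\sqrt Q$ is centered and satisfies $|Z_e|\le\omega_e^2/Q_e$. Lemma \ref{lem_independent} with the norm $\|\cdot\|_\theta$ gives Eq. \ref{poissongauss}.

\begin{thebibliography}{99}

\bibitem{billingsley} P. Billingsley, Statistical Inference for Markov Processes, University of Chicago Press (1961).

\bibitem{cocco} S. Cocco and R. Monasson, Europhys. Lett. 81, 20002 (2008).

\bibitem{monthus} C. Monthus, ``Inference of Markov models from trajectories via Large Deviations at Level 2.5 with applications to random walks in disordered media'', arXiv:2101.09045.

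\bibitem{level25} A. de La Fortelle, Problems of Information Transmission 37, 120 (2001); C. Maes and K. Neto\v{c}n\'y, Europhys. Lett. 82, 30003 (2008); L. Bertini, A. Faggionato and D. Gabrielli, Ann. Inst. H. Poincar\'e Probab. Stat. 51, 867 (2015).

\bibitem{hajek} J. H\'ajek, Z. Wahrsch. Verw. Gebiete 14, 323 (1970); A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press (1998), Chapters 8 and 10.

\bibitem{wolfer} G. Wolfer and A. Kontorovich, Bernoulli 27, 532 (2021).

\bibitem{huang} D. Huang and X. Li, arXiv:2408.05963.

\bibitem{chan} S. O. Chan, Q. Ding and S. H. Li, ``Learning and testing irreducible Markov chains via the $k$-cover time'', Algorithmic Learning Theory (2021).

\bibitem{agnostic} ``Mixing-Agnostic Estimation of Markov Chains'', arXiv:2612.27428.

\bibitem{cck} V. Chernozhukov, D. Chetverikov and K. Kato, Ann. Statist. 41, 2786 (2013).

\bibitem{choi} K. Choi and G. Ciolek, arXiv:2510.17648.

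\bibitem{rayknight} N. Eisenbaum, H. Kaspi, M. B. Marcus, J. Rosen and Z. Shi, Ann. Probab. 28, 1781 (2000).

\bibitem{dlp} J. Ding, J. R. Lee and Y. Peres, Ann. of Math. 175, 1409 (2012).

\bibitem{ek} N. Eisenbaum and H. Kaspi, Ann. Probab. 35, 915 (2007).

\bibitem{ghosal} S. Ghosal, J. Multivariate Anal. 74, 49 (2000).

\bibitem{castillo} I. Castillo and R. Nickl, Ann. Statist. 42, 1941 (2014).

\bibitem{koltchinskii} V. Koltchinskii and M. Zhilova, Ann. Inst. H. Poincar\'e Probab. Stat. 57, 351 (2021).

\bibitem{pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces'', Lecture Notes in Math. 1206, 167 (1986).

\bibitem{chatterjee} S. Chatterjee, Probab. Theory Relat. Fields 143, 1 (2009).

\bibitem{kurtz} T. G. Kurtz, Ann. Probab. 8, 682 (1980).

\bibitem{kmt} J. Koml\'os, P. Major and G. Tusn\'ady, Z. Wahrsch. Verw. Gebiete 32, 111 (1975).

\bibitem{sabot} C. Sabot, Probab. Theory Relat. Fields 151, 297 (2011); C. Sabot and L. Tournier, Ann. Inst. H. Poincar\'e Probab. Stat. 47, 1 (2011).

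\bibitem{derrida} B. Derrida, J. Stat. Phys. 31, 433 (1983).

\bibitem{ledoux} M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer (1991).

\bibitem{anderson} T. W. Anderson, Proc. Amer. Math. Soc. 6, 170 (1955).

\bibitem{latala} R. Lata{\l}a, ``On the equivalence between geometric and arithmetic means for log-concave measures'', MSRI Publ. 34, 123 (1999).

\bibitem{caffarelli} L. A. Caffarelli, Comm. Math. Phys. 214, 547 (2000); for the form used here, S. Chewi and A.-A. Pooladian, C. R. Math. 361, 1471 (2023).

\bibitem{zubkov} A. M. Zubkov and A. A. Serov, Theory Probab. Appl. 57, 539 (2013).

\end{thebibliography}
\end{document}
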